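\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\alg}{\textsc{Scion}}
\newcommand{\grinch}{\textsc{Grinch}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pa}{\operatorname{par}}
\newcommand{\sib}{\operatorname{sib}}

\title{Fully Dynamic Hierarchical Clustering\\ with an Optimal Number of Linkage Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \alg{}, a deterministic algorithm that maintains a cluster tree under insertions and deletions of points, given black-box access to a linkage function. Monath et al.\ proved that their insertion-only algorithm, \grinch{}, recovers the ground truth under model-based separation. It can make $\Omega(n^2)$ linkage calls per point. \alg{} recovers the ground truth after every update, with $O(n)$ calls per insertion in the worst case and $O(n)$ amortized calls per deletion. This amortized cost is optimal, even among randomized algorithms. Our assumption is also strictly weaker. It concerns only the similarity of one point to a set, and it applies cluster by cluster, so the linkage function may be arbitrary on the rest of the data.
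\end{abstract}

\section{Introduction}

Hierarchical agglomerative clustering (HAC) accepts any rule for scoring two groups of points. Such a rule is called a \emph{linkage function}. In applications such as entity resolution it is often a learned model, which is expensive to call and has no algebraic structure to exploit. The data in these applications also change, as records are added, corrected and withdrawn.

Rerunning HAC after each change costs $\Theta(n^2)$ calls. Monath, Kobren, Krishnamurthy, Glass and McCallum~\cite{grinch} proposed an incremental alternative, \grinch{}. Their main theorem states that under \emph{model-based separation} the tree built by \grinch{} contains the ground-truth clustering, whatever the arrival order. The theorem has three limitations. It does not bound the cost, which can be quadratic per point. It does not allow deletions. Finally, it constrains the linkage function on all triples of subsets, so one violation anywhere voids the guarantee everywhere.

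In this paper we remove all three limitations with an algorithm called \alg{}. Alongside the cluster tree, \alg{} keeps a spanning tree of the points that records why each merge was made. An insertion decides all of its grafts in one pass. A deletion breaks the spanning tree into blocks and rejoins them, smallest first, and a packing potential shows that a run of deletions is cheap on average. Since an insertion can destroy this potential, new points are held in a small buffer, which is combined with the stored tree in a linear number of calls.

We prove that \alg{} recovers every cluster whose own points are \emph{reliable}, using $O(n)$ amortized calls per update (Theorem~\ref{thm:main}). With randomization, the time spent outside the linkage function is $O(n\log^3 n)$ per update, amortized and in expectation. We also prove that $\Omega(n)$ calls per update are necessary, even under the original assumption and without deletions, and that two natural further weakenings of our assumption make exact recovery impossible.

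\section{Linkage Functions and Reliable Points}

Let $\X$ be the set of points that occur in a finite stream of insertions and deletions. A linkage function $f$ assigns a real number to a pair of subsets of $\X$. We do not assume that $f$ is symmetric or free of ties. One evaluation of $f$ is a \emph{call}.

\subsection{Pointwise Separation}

The ground truth is given by an unknown graph $G=(\X,E)$. A set is \emph{connected} if it induces a connected subgraph of $G$. The ground-truth clusters of $Y\subseteq\X$ are the components of $G[Y]$.

\begin{definition}[Model-based separation~\cite{grinch}]
Let $\phi_G(A,B)$ be $1$ if $A\cup B$ is connected and $0$ otherwise. The function $f$ \emph{separates} $G$ if, for all $s_0,s_1,s_2\subseteq\X$,
\[
\phi_G(s_0,s_1)>\phi_G(s_0,s_2)\ \Longrightarrow\ f(s_0,s_1)>f(s_0,s_2).
\]
\end{definition}

We need this only when $s_0$ is a single point. For $r\in S$, define the \emph{score} that $r$ gives to $S$ by
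\[
g_r(S)=f(\{r\},S\setminus\{r\})\quad\text{if }|S|\ge2,\qquad g_r(\{r\})=+\infty .
\]

\begin{definition}[Reliable points and targets]\label{def:rel}
A point $r$ is \emph{reliable} if $g_r(S)>g_r(S')$ whenever $S$ and $S'$ contain $r$, $S$ is connected and $S'$ is not. A \emph{target} of $Y\subseteq\X$ is a component of $G[Y]$ that lies in a component of $G$ all of whose points are reliable.
\end{definition}

\begin{fact}\label{fact:mbs}
If $f$ separates $G$, then every ground-truth cluster of every $Y\subseteq\X$ is a target.
\end{fact}

This follows by taking $s_0=\{r\}$. The converse is false, and the weaker condition is not enough for HAC.

\begin{example}[Two triangles]
Let $G$ consist of two disjoint triangles. Put $f(A,B)=3$ if $|A|,|B|\ge2$. Otherwise let $f(A,B)$ be $2$ if $A\cup B$ is an edge, $1$ if it is a triangle, and $0$ in all other cases. Every point is reliable. However, HAC merges one edge in each triangle and then merges these two pairs, so it loses both clusters.
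\end{example}

\subsection{Cluster Trees}

A \emph{cluster tree} on $Y$ is a rooted full binary tree whose leaves are the points of $Y$. We identify a node $N$ with its set of leaves. We write $\pa(N)$ and $\sib(N)$ for its parent and sibling, and $\rho(N)$ for an arbitrary fixed point of $N$. A clustering is a \emph{tree-consistent partition} if each of its clusters is a node.

After an insertion, \grinch{} attempts a graft from successive ancestors of the new point, and each attempt starts with a nearest neighbor search. For a black-box $f$, an exact search must score every candidate.

\begin{example}[A costly stream]
Let $G$ be complete, so that every $f$ separates it. Let the points $1,\dots,n$ arrive in order, with $f(A,B)=\min(A\cup B)$ for nonempty $A,B$. \grinch{} places $t$ next to $t-1$ and performs no rotation. It then searches from each ancestor $\{j,\dots,t\}$ with $j\ge2$, making $j-1$ new calls, and finds that ancestor's current sibling. Inserting $t$ costs $\Theta(t^2)$ calls, and the stream costs $\Theta(n^3)$.
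\end{example}

Our algorithm stores a little more than a cluster tree.

\begin{definition}[Linked tree]
A \emph{linked tree} on $Y$ is a pair $(F,\T)$, where $F$ is a tree with vertex set $Y$ and $\T$ is a cluster tree on $Y$ each of whose nodes induces a subtree of $F$. The unique edge of $F$ between the children of an internal node is the \emph{link} of that node.
\end{definition}

The edges of $F$ are guesses and need not belong to $E$.

\section{Grafting, Absorption and Scion}

The difficulty in designing an algorithm is that it never learns whether a set is connected. It can only compare scores given by one point, and it does not know which points are reliable. In this section we describe four subroutines that work under these restrictions, and then combine them.

Throughout, we store the \emph{pair scores} $g_u(\{u,v\})$ of all current points. The \emph{favorite} of $u$ in a nonempty set $Z\not\ni u$ is the $z\in Z$ that maximizes $g_u(\{u,z\})$, with ties broken by arrival order. Other ties are broken arbitrarily unless we say otherwise.

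\subsection{Blocks and Sorting}

A \emph{block} consists of a set $A$, a tree $F_A$ on $A$, an \emph{anchor} $r\in A$, and a partition of $A\setminus\{r\}$ into \emph{pieces}. Each piece $P$ carries a cluster tree that forms a linked tree with $F_A[P]$. For $u\in A$, let $\pi(u)$ be the vertex set of the path from $r$ to $u$ in $F_A$.

The subroutine \texttt{sort} turns a block into a linked tree. Let $u_P$ be the point of the piece $P$ closest to $r$ in $F_A$, and give $P$ the key
\[
\kappa(P)=\min_{w\in\pi(u_P)}g_r(\pi(w)).
\]
Order the pieces as $P_1,P_2,\dots$ by decreasing key, breaking ties by increasing $|\pi(u_P)|$. Starting from the leaf $S_0=\{r\}$, form $S_i=S_{i-1}\cup P_i$ by joining the current tree and the tree of $P_i$ under a new root. Return $F_A$ and the final cluster tree.

\subsection{Simultaneous Grafting}

The subroutine \texttt{graft} takes a linked tree $(F,\T)$ on $Y$ and a nonempty set $H$ of points outside $Y$, called \emph{hubs}.
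\begin{enumerate}
\item Choose a hub $h(N)$ for every node $N$, bottom-up. A leaf takes its favorite in $H$. An internal node takes whichever of its children's hubs $h$ maximizes $g_{\rho(N)}(N\cup\{h\})$.
\item Mark the root, and mark every other node $N$ that satisfies
\begin{equation}\label{eq:mark}
g_{\rho(N)}\bigl(N\cup\{h(N)\}\bigr)\ \ge\ g_{\rho(N)}\bigl(\pa(N)\bigr).
\end{equation}
\item The \emph{pieces} are the maximal nodes that have no marked proper descendant. They partition $Y$, and each keeps its subtree of $\T$.
\item Form a graph $F^*$ on $Y\cup H$ from the edges of $F$ inside pieces and one \emph{exit edge} per piece. If $P$ is marked, its exit edge joins $h(P)$ to the favorite of $h(P)$ in $P$. Otherwise its exit edge is the link of $\pa(P)$.
\end{enumerate}
We will see that $F^*$ is a forest with exactly one hub in each tree. For $H=\{x\}$ we therefore get a block with anchor $x$. The operation \texttt{insert}$(x)$ runs \texttt{graft} with $H=\{x\}$ and then sorts this block.

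\subsection{Block Absorption}

Suppose that $Y$ is partitioned into at least two blocks. The subroutine \texttt{absorb} moves a block $A$, with anchor $r$, into another block.
\begin{enumerate}
\item For $u\in A$, let $\nu(u)$ be the favorite of $u$ in $Y\setminus A$. Let $u^*$ maximize $g_r(\pi(u)\cup\{\nu(u)\})$, and let $\lambda$ be the maximum. Put $y=\nu(u^*)$. Let $z$ be the favorite of $y$ in $A$, and let $B$ be the block containing $y$.
\item Sort $A$. Let $j$ be the number of pieces with key greater than $\lambda$.
\item Replace $A$ and $B$ by one block, which has the anchor of $B$ and the tree $F_A\cup F_B\cup\{zy\}$. Its pieces are the pieces of $B$, the set $S_j$ with the tree built by \texttt{sort}, and $P_{j+1},P_{j+2},\dots$
\end{enumerate}
To \emph{gather} a partition into blocks, repeatedly absorb a smallest block until one block remains, and sort it. The operation \texttt{build} gathers the partition into single points.

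The operation \texttt{delete}$(x)$ starts from a linked tree $(F,\T)$ and makes each component $A$ of $F-x$ into a block. Its tree is $F[A]$, and its anchor is the neighbor of $x$ in $F$ that lies in $A$. Its pieces are the maximal nodes that avoid the anchor in the restricted cluster tree
\[
\T|_A=\{N\cap A: N\in\T,\ N\cap A\ne\emptyset\},
\]
each with its subtree of $\T|_A$. The blocks are then gathered.

\subsection{Overlaying Hubs}

One \texttt{delete} may be expensive, but a run of $\log n$ of them costs only $O(n\log n)$ calls. To keep such runs uninterrupted, we hold recent arrivals in a set $H$ of hubs, outside the linked tree $(F,\T)$ on the remaining points $Y$. The subroutine \texttt{overlay} computes a cluster tree on $Y\cup H$ and leaves $(F,\T)$ unchanged.

Let $k=|H|$. Each $u\in Y$ ranks the hubs as $h_1(u),\dots,h_k(u)$ by decreasing pair score, with ties broken by arrival order. For each triple $\{u,h_i(u),h_{i+1}(u)\}$ we store the scores given to it by its two hubs. These are the \emph{triple scores}. The subroutine has five steps.
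\begin{enumerate}
\item \textbf{Pieces.} Run \texttt{graft}. For $u\in Y\cup H$, let $o(u)$ be the hub in the tree of $F^*$ containing $u$, and let $\pi(u)$ be the vertex set of the path from $o(u)$ to $u$.

\item \textbf{Bridges.} A \emph{bridge} between distinct hubs $a,b$ is any of the following sets:
\begin{itemize}
\item $\{a,b\}$;
\item $\{u,a,b\}$, where $a$ and $b$ are consecutive in the ranking of $u\in Y$;
\item $\pi(u)\cup\pi(v)$, where $u\in Y$, either $uv\in F$ or $v=h_1(u)$, and $\{o(u),o(v)\}=\{a,b\}$.
\end{itemize}
Let $W_{a,b}$ be a bridge between $a$ and $b$ that maximizes $g_a$.

\item \textbf{Routes.} For each hub $h$, start with $R=\{h\}$ and $U_{h,h}=\{h\}$. While $R\ne H$, choose $a\in R$ and $b\in H\setminus R$ to maximize $g_h(U_{h,a}\cup W_{a,b})$, call this union $U_{h,b}$, and add $b$ to $R$. Define
\[
\sigma_h(u)=g_h\bigl(U_{h,o(u)}\cup\pi(u)\bigr).
\]
A value $\sigma_h(u)$ is computed only when it is needed.

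\item \textbf{Hub tree.} Build a cluster tree $\mathcal S$ on $H$ by merging parts, starting from single hubs. In each round, every part $Q$ points to the part containing the hub $b\notin Q$ that maximizes $\sigma_{\rho(Q)}(b)$. The pointers contain a directed cycle. Merge two consecutive parts of that cycle.

\item \textbf{Placement.} For a piece $P$, put $h=o(\rho(P))$. Assign $P$ to the lowest node $Q\ni h$ of $\mathcal S$ that is the root or satisfies
\begin{equation}\label{eq:place}
\sigma_h(\rho(P))\ \ge\ \sigma_h\bigl(\rho(\sib(Q))\bigr).
\end{equation}
Then process $\mathcal S$ bottom-up. At $Q$, join the trees built for its two children, or start from the hub itself if $Q$ is a leaf. To this tree join the pieces assigned to $Q$, one at a time, by decreasing $\sigma_{\rho(Q)}(\rho(P))$. Return the tree built at the root.
\end{enumerate}

\subsection{Scion}

\alg{} works in epochs. An epoch starts with $H=\emptyset$ and a linked tree on all $m$ current points. Put $L=\lfloor\log_2\max(m,1)\rfloor$. The first epoch has $m=0$, and inserting into an empty tree creates a single leaf.
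\begin{itemize}
\item During the first $L$ updates of the epoch, an inserted point is added to $H$, a deleted hub is removed from $H$, and a deleted point of $Y$ is removed by \texttt{delete}.
\item After these $L$ updates, an inserted point is added to $Y$ by \texttt{insert}. The next deletion ends the epoch: we run \texttt{build} on all remaining points and empty $H$.
\end{itemize}
Pair and triple scores are kept up to date. After each update, \alg{} outputs $\T$ if $H=\emptyset$, and the result of \texttt{overlay} otherwise. It calls $f$ only on current points.

\begin{theorem}\label{thm:main}
Let $f$ be any linkage function and $G$ any graph on $\X$. For any stream of insertions and deletions, let $X_t$ be the set of points present after update $t$, and put $n_t=|X_t|+2$.
\begin{enumerate}
\item Every target of $X_t$ is a node of the tree that \alg{} outputs after update $t$. In particular, if $f$ separates $G$, the ground-truth clustering of $X_t$ is a tree-consistent partition.
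\item Update $t$ makes $O(n_t)$ calls if it is an insertion and $O(n_t\log n_t)$ calls if it is a deletion. The first $t$ updates together make $O(n_1+\dots+n_t)$ calls.
\item A randomized variant satisfies 1 and 2 with certainty, and spends expected time $O(\sum_{i\le t}n_i\log^3 n_i)$ outside $f$ on the first $t$ updates.
\end{enumerate}
\end{theorem}

In part 3, a set $S$ is passed to $g_r$ by reference, as a union of previously formed sets. The theorem is proved in the appendix.

\section{Lower Bounds}

We first show that the total number of calls in Theorem~\ref{thm:main} is optimal up to a constant factor. Consider a stream of $R$ rounds. Each round deletes the points of the previous round, if any, and then inserts $n$ new points. \alg{} makes $O(Rn^2)$ calls on it. For $R=1$ there are no deletions.

\begin{proposition}
Suppose that a randomized algorithm makes at most $q$ calls on this stream, with arbitrary arguments. Suppose that whenever a symmetric $f$ separates $G$, with probability at least $2/3$ the ground truth is a tree-consistent partition at the end of every round. Then $q\ge Rn(2n-5)/6$.
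\end{proposition}

\begin{proof}
Let $G$ have one edge $e$, chosen uniformly from the $R\binom n2$ pairs that lie within a round, and let $f=\phi_G$. Fix the algorithm's random bits and consider its run on the edgeless graph. A call $f(A,B)$ distinguishes the two graphs only if $A\cup B=e$. At most $q$ pairs occur as such unions in this run. At most $Rn/2$ pairs are nodes of the trees that it outputs at the ends of rounds. If $e$ is none of these pairs, the run on $G$ is identical and misses the cluster $e$. Averaging over the random bits gives $q+Rn/2\ge\frac23R\binom n2$.
\end{proof}

Definition~\ref{def:rel} restricts the first argument of $f$ to one point. The next result shows that the size of the second argument cannot be bounded too, and that exact recovery cannot tolerate even one unreliable point inside a cluster.

\begin{proposition}\label{prop:limits}
For each $n\ge3$ there are a symmetric $f$ and graphs $G,G'$ on a set $\X$ of $n$ points such that no cluster tree contains the components of both graphs. For each graph, the inequality in Definition~\ref{def:rel} holds for every $r$ whenever $S\cup S'\ne\X$. If $n=3$, only one point is unreliable.
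\end{proposition}

\begin{proof}
Obtain $G$ and $G'$ from the path $a_1\cdots a_n$ by removing its first and last edge, respectively, and put $f=\phi_G+\phi_{G'}$. The components $\{a_2,\dots,a_n\}$ and $\{a_1,\dots,a_{n-1}\}$ overlap and are not nested. A violation for $G$ requires $g_r(S)=g_r(S')=1$. Then $S$ is an interval of the path containing $a_n$ but not $a_1$, and $S'$ is an interval containing $a_1$ but not $a_n$. Both contain $r$, so they cover $\X$, and $r=a_2$ if $n=3$. The case of $G'$ is symmetric.
\end{proof}

For $n\ge4$, keep this $f$ on pairs of distinct single points, and elsewhere reset it to $3$ or $-3$ according to connectivity in either one of the two graphs. The new function separates that graph. Thus pair scores alone do not determine a correct tree, even under model-based separation.

\section{Related Work}

The closest work is \grinch{}~\cite{grinch}. We take from it the latent graph model, the idea of grafting, and the invariant that all nodes inside a cluster are connected. Test~\eqref{eq:mark} is a one-sided form of its graft condition. Its predecessor, \textsc{Perch}~\cite{perch}, needs a clique-like separation condition of the kind studied by Balcan, Blum and Vempala~\cite{bbv}.

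Later work on model-based separation has concerned offline algorithms. SCC~\cite{scc} recovers the ground truth for a symmetric, injective linkage function, given a suitable sequence of thresholds. \textsc{Llama}~\cite{llama} outputs a DAG and handles some data that tree-based algorithms cannot cluster, so its guarantee is not comparable with ours. We know of no earlier algorithm for this model that has a linear bound on calls per insertion, or that handles deletions without recomputation.

Other dynamic methods restrict the linkage function. OHAC~\cite{ohac} cuts the tree into the subtrees hanging off a root path and merges them again, and \texttt{delete} forms its pieces in the same way. The linear time bound of OHAC assumes a shallow tree and a restricted class of linkages. Fully dynamic algorithms are known for single linkage~\cite{tseng,deman} and for approximate average linkage~\cite{dynhac}. They use only pair scores, which are insufficient here.

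Several of our tools come from spanning tree algorithms. Gathering follows Bor\r{u}vka's algorithm, sorting and routing follow Prim's, and the hub tree uses cycle contraction in the manner of Chu, Liu and Edmonds. Chin and Houck~\cite{chin} insert a vertex into a minimum spanning tree in linear time, but they have one scale of edge weights, which we lack. Buffering with periodic rebuilding is a standard technique. Part 3 of Theorem~\ref{thm:main} combines sparsification~\cite{egin} with Cohen's random minimum labels~\cite{cohen}.

\section{Conclusion}

Maintaining a correct cluster tree under model-based separation takes $\Theta(n)$ amortized linkage calls per update, with or without deletions. \alg{} attains this bound, and it recovers each cluster using only the reliability of that cluster's component of $G$. It stores quadratically many pair scores, and we have not evaluated it empirically. We leave open whether deletions can be handled with $O(n)$ calls in the worst case.

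\appendix
\section{Proof of Theorem \ref{thm:main}}

Unless another graph is named, ``connected'' and ``neighbor'' refer to $G$. For a reliable point $r$, let $\theta_r$ be the least score that $r$ gives to a connected set containing it. If $r$ lies in a target $C$ of $Y$, Definition~\ref{def:rel} gives two facts that we use throughout.
\begin{itemize}
\item[(R1)] For $r\in S\subseteq Y$, we have $g_r(S)\ge\theta_r$ if and only if $S$ is connected. In that case $S\subseteq C$.
\item[(R2)] If $r$ has a neighbor in $Z$, then its favorite in $Z$ is a neighbor.
\end{itemize}

\begin{definition}[Valid linked tree]
A linked tree $(F,\T)$ on $Y$ is \emph{valid} if every target $C$ of $Y$ is a node of $\T$ and all edges of $F[C]$ lie in $E$.
\end{definition}

In a valid linked tree, every node contained in a target is connected.

\begin{definition}[Valid block]
A block $A\subseteq Y$ with anchor $r$ is \emph{valid in $Y$} if, for every target $C$ of $Y$ that meets $A$, the graph $F_A[C\cap A]$ is a tree with all edges in $E$, and one of the following holds:
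\begin{itemize}
\item[(a)] $r\in C$, and each piece is contained in $C$ or disjoint from it;
\item[(b)] $C$ is a node of the cluster tree of a piece.
\end{itemize}
\end{definition}

Case (b) implies $r\notin C$ and $C\subseteq A$. The call counts in the lemmas exclude the stored pair and triple scores.

\begin{lemma}[Sorting Lemma]\label{lem:sort}
The subroutine \texttt{sort} returns a linked tree on $A$ and makes fewer than $|A|$ calls. Suppose that the block is valid in $Y$. If its anchor $r$ lies in a target $C$, then a piece $P$ lies in $C$ exactly when $\kappa(P)\ge\theta_r$, so $C\cap A=S_i$ for some $i$. If $A=Y$, the returned linked tree is valid.
\end{lemma}

\begin{proof}
The only calls are $g_r(\pi(w))$ for $w\ne r$. The predecessor of $u_P$ on the path from $r$ is either $r$ or a point of a piece $P'$. In the second case $u_{P'}\in\pi(u_P)$, because $P'$ induces a subtree. So $\kappa(P')\ge\kappa(P)$ and $|\pi(u_{P'})|<|\pi(u_P)|$, and $P'$ precedes $P$. Hence every $S_i$ induces a subtree of $F_A$.

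Let $r\in C$, so that (a) holds. If $P\subseteq C$, the path to $u_P$ lies in $F_A[C\cap A]$. All of its prefixes are connected, and $\kappa(P)\ge\theta_r$. Otherwise $u_P\notin C$, and $\kappa(P)\le g_r(\pi(u_P))<\theta_r$ by (R1). If $A=Y$, each target is therefore some $S_i$ or a node of a piece, which proves the last claim.
\end{proof}

\begin{lemma}[Grafting Lemma]\label{lem:graft}
The subroutine \texttt{graft} makes at most $4|Y|$ calls, and $F^*$ is a forest with exactly one hub in each tree. Let $(F,\T)$ be valid and let $C$ be a target of $Y\cup H$.
\begin{enumerate}
\item If $C\cap H=\emptyset$, then $C$ is a node of a piece and the edges of $F^*[C]$ lie in $E$.
\item If $C\cap H\ne\emptyset$, then each piece is contained in $C$ or disjoint from it. For every $u\in C$, the path in $F^*$ from $u$ to its hub has all of its edges in $E$, and so lies in $C$.
\end{enumerate}
Consequently \texttt{insert} preserves validity and makes at most $5|Y|$ calls.
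\end{lemma}

\begin{proof}
Step 1 makes two calls per internal node. Step 2 makes one further call per non-root node. This gives the count.

Let $P$ be an unmarked piece. By maximality, $\pa(P)$ has a marked proper descendant, which must be $\sib(P)$ or lie below it. The exit edge of $P$ enters a piece $P'\subseteq\sib(P)$. Either $P'$ is deeper than $P$, or $P'=\sib(P)$ and $P'$ is marked. Following exit edges thus always leads to a marked piece and then to a hub. Each piece induces a tree and has one exit edge, so $F^*$ is a forest with one hub in each tree.

\emph{Case 1: $C\cap H=\emptyset$.} Then $C$ is a target of $Y$, hence a node, and it has no neighbor in $H$. For a node $N\subsetneq C$, the set $\pa(N)$ is connected and $N\cup\{h(N)\}$ is not. So $N$ is unmarked. Therefore $C$ lies inside a piece, and $F^*[C]=F[C]$.

\emph{Case 2: $C\cap H\ne\emptyset$.} Let $D$ be a component of $G[C\cap Y]$. It is a target of $Y$, hence a node, and it has a neighbor in $H$.

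We claim that if a node $N\subseteq D$ has a neighbor in $H$, then $N\cup\{h(N)\}$ is connected. For a leaf this is (R2). For an internal node, some child has a neighbor in $H$. By induction, one of the two sets compared in Step 1 is connected, so the chosen one is connected by (R1).

In particular $D\cup\{h(D)\}$ is connected, while $\pa(D)$, if it exists, is not. So $D$ is marked, and it is a union of pieces. Let $P\subseteq D$ be a piece. If $P$ is unmarked, then $P\ne D$, so its exit edge lies in $F[D]\subseteq E$. If $P$ is marked, then $P\cup\{h(P)\}$ is connected. We have just shown this for $P=D$, and for $P\ne D$ it follows from~\eqref{eq:mark} because $\pa(P)$ is connected. Thus $h(P)\in C$, and (R2) puts the exit edge in $E$. All internal edges and exit edges of pieces in $C$ therefore lie in $E$, which proves statement 2.

For $H=\{x\}$, statements 1 and 2 say that the block is valid in $Y\cup\{x\}$. The Sorting Lemma completes the proof.
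\end{proof}

\begin{lemma}[Absorption Lemma]\label{lem:absorb}
Absorbing $A$ takes at most $2|A|$ calls. If all blocks are valid in $Y$ beforehand, they are valid afterwards.
\end{lemma}

\begin{proof}
Steps 1 and 2 make at most $|A|$ calls each. Let $C$ be a target that meets $A\cup B$. If $C$ misses $A$, the required conditions are inherited from $B$. If $C$ is a node of a piece of $A$, it remains a node of a piece. Otherwise $r\in C$, and there are two cases.

\emph{Case 1: $C\subseteq A$.} Every set scored in Step 1 contains a point outside $C$, so $\lambda<\theta_r$. By the Sorting Lemma, $C=S_i$ with $i\le j$. Thus $C$ is a node of the new piece $S_j$, and (b) holds.

\emph{Case 2: $C\not\subseteq A$.} Some $u\in C\cap A$ has a neighbor in $Y\setminus A$. By (R2) and the validity of $A$, the set $\pi(u)\cup\{\nu(u)\}$ is connected. Hence $\lambda\ge\theta_r$, and $\pi(u^*)\cup\{y\}$ is connected. So $y$ lies in $C$ and has a neighbor in $A$. By (R2), $zy\in E$ and $z\in C$.

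Now $C$ meets $B$ and is not contained in $B$, so (a) holds for $B$. Since $\lambda\ge\theta_r$, the Sorting Lemma gives $S_j\subseteq C$. Thus (a) holds for the new block. Finally, the edge $zy\in E$ joins the trees $F_A[C\cap A]$ and $F_B[C\cap B]$.
\end{proof}

\begin{lemma}[Deletion Lemma 1]\label{lem:del1}
The operation \texttt{build} returns a valid linked tree, and \texttt{delete} preserves validity. On $m\ge1$ points, each makes at most $2m\log_2m+m$ calls.
\end{lemma}

\begin{proof}
Whenever a point lies in the absorbed block, the size of its block at least doubles. This gives the count. Single-point blocks are valid. By Lemmas~\ref{lem:sort} and~\ref{lem:absorb}, it remains to show that a block $A$ formed by \texttt{delete}$(x)$, with anchor $r$, is valid in $Y\setminus\{x\}$.

A nonempty intersection of two subtrees of $F$ is a subtree, so the nodes of $\T|_A$ induce subtrees and $A$ is a block. Let $C$ be a target of $Y\setminus\{x\}$ that meets $A$, and let $C'\supseteq C$ be the component of $G[Y]$ containing it. Then $C'$ is a target of $Y$. So $C'\cap A$ is a node of $\T|_A$ and induces a subtree of $F$ with edges in $E$. This set is connected, avoids $x$ and meets $C$. Hence $C'\cap A=C\cap A$.

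If $r\in C$, no piece contains the node $C\cap A$, so each piece lies inside it or misses it. This is (a). If $r\notin C$, the subtree $F[C']$ meets $A$ and avoids $r$. Every path of $F$ that leaves $A$ passes through $r$, so $C'\subseteq A$. Then $C$ is a node of $\T|_A$ that avoids $r$, which gives (b).
\end{proof}

For a forest $F$ on $m\ge1$ vertices, let $M_j(F)$ be the largest number of vertex-disjoint subtrees of $F$ that each have at least $2^j$ vertices. Define
\[
\Phi(F)=\sum_{j\ge1}2^jM_j(F).
\]
Each term is at most $m$ and vanishes when $2^j>m$. Hence $0\le\Phi(F)\le m\log_2m$.

\begin{lemma}[Deletion Lemma 2]\label{lem:del2}
If \texttt{delete}$(x)$ changes a tree $F$ on $m$ points into $F'$, it makes at most $12m+4(\Phi(F')-\Phi(F))$ calls.
\end{lemma}

\begin{proof}
Removing $x$ destroys at most one subtree in each packing. Since $\sum_{j\ge1:\,2^j\le m}2^j\le2m$, we have $\Phi(F-x)\ge\Phi(F)-2m$.

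Each absorption adds one edge to the forest, which decreases no $M_j$. Suppose it joins two trees with fewer than $2^j$ vertices each into a tree with at least $2^j$ vertices. The new tree can be added to any earlier packing, so $\Phi$ rises by at least $2^j$.

Identify each block by its anchor. Let $a_i$ be the initial size of block $i$, and let $b_i$ be its size when it is absorbed or finally sorted. The number of calls is at most $2\sum_ib_i$.

Suppose $b_i\ge2a_i$, and choose $j$ with $2^j\le b_i<2^{j+1}$. Then $2^j>b_i/2\ge a_i$, so there is a step at which block $i$ receives another block and first reaches size at least $2^j$. The received block is a smallest one, so both blocks had fewer than $2^j$ points. This step raises $\Phi$ by more than $b_i/2$. Distinct indices $i$ give distinct steps, because a step has only one receiver. Therefore
\[
\sum_ib_i\le2\sum_ia_i+2\bigl(\Phi(F')-\Phi(F-x)\bigr)\le6m+2\bigl(\Phi(F')-\Phi(F)\bigr).\qedhere
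\]
\end{proof}

\begin{lemma}[Overlay Lemma]\label{lem:overlay}
The subroutine \texttt{overlay} makes $O(|Y|+k^3)$ calls. If $(F,\T)$ is valid, every target of $Y\cup H$ is a node of its output.
\end{lemma}

\begin{proof}
Step 1 makes at most $4|Y|$ calls. In Step 2, the scores of the first two kinds of bridge are stored. There are at most $2|Y|$ bridges of the third kind, and each is scored twice. Step 3 needs one call for each triple $(h,a,b)$. Steps 4 and 5 need $\sigma_h(b)$ for pairs of hubs, and two calls per piece. This gives the count.

A target without hubs is a node of a piece by the Grafting Lemma, so it is a node of the output. Let $C$ be a target with $C_H=C\cap H\ne\emptyset$. By the same lemma, for each $u\in C$ the set $\pi(u)$ is connected and $o(u)\in C_H$.

\emph{Bridges.} Let $\sim$ be the equivalence relation on $C_H$ generated by the pairs that have a connected bridge. We show that $o(u)\sim o(v)$ in each of the following cases.
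\begin{itemize}
\item $u,v\in C_H$ are neighbors. The bridge $\{u,v\}$ is connected.
\item $u,v\in C\cap Y$ and $uv\in F\cap E$. Either $o(u)=o(v)$, or $\pi(u)\cup\pi(v)$ is a connected bridge.
\item $u\in C\cap Y$ and $v=h_i(u)$ is a neighbor of $u$. Since $u$ is reliable, $h_1(u),\dots,h_i(u)$ are all neighbors of $u$. As in the previous case, $o(u)\sim h_1(u)$. The triples then give $h_1(u)\sim\dots\sim h_i(u)$.
\end{itemize}
By validity, $F\cap E$ spans each component of $G[C\cap Y]$. So the edges listed above connect all of $C$, and $\sim$ has a single class.

\emph{Routes.} Fix $h\in C_H$. Suppose that $R\subsetneq C_H$ and that $U_{h,a}$ is connected for all $a\in R$. Some $a\in R$ and $b\in C_H\setminus R$ have a connected bridge. Since $a$ is reliable, $W_{a,b}$ is connected, and so is $U_{h,a}\cup W_{a,b}$. By (R1), the union chosen in Step 3 is connected and its new hub lies in $C_H$. By induction, $U_{h,b}$ is connected for all $b\in C_H$.

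The set scored by $\sigma_h(u)$ contains $h$ and $u$. If $u\in C$, it is a union of two connected sets that share $o(u)$. By (R1),
\begin{equation}\label{eq:sigma}
\sigma_h(u)\ge\theta_h\iff u\in C\qquad(h\in C_H,\ u\in Y\cup H).
\end{equation}

\emph{Hub tree.} Initially $C_H$ is a union of parts. While it is a union of two or more parts, \eqref{eq:sigma} shows that each of them points to another part inside $C_H$. A directed cycle thus lies entirely inside $C_H$ or entirely outside it, and $C_H$ is still a union of parts after the merge. Hence $C_H$ is a single part at some time, and is a node of $\mathcal S$.

\emph{Placement.} Let $P$ be a piece and $h=o(\rho(P))$. If $P\subseteq C$, then $h\in C_H$. By~\eqref{eq:sigma}, the node $C_H$ is the root or satisfies~\eqref{eq:place}. So $P$ is assigned to $C_H$ or to a node below it. If $P$ is disjoint from $C$, then~\eqref{eq:sigma} shows that~\eqref{eq:place} fails at every node $Q$ with $h\in Q\subsetneq C_H$. So $P$ is not assigned strictly below $C_H$. Among the pieces assigned to $C_H$ itself, those inside $C$ are joined first, again by~\eqref{eq:sigma}. Once they have been joined, the current tree has leaf set exactly $C$.
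\end{proof}

The last lemma is needed only for the running time. Let $J$ be a graph in which each vertex linearly orders its incident edges. Call a set of edges \emph{closed} if, with each edge, it contains all edges that precede it at either endpoint.

\begin{lemma}[Thinning Lemma]\label{lem:thin}
If $J$ has $b\ge2$ vertices, one can find in expected linear time a subgraph $J'$ with at most $2b\ln b$ edges such that, for every closed set $U$, the edge sets $U$ and $U\cap J'$ define the same components.
\end{lemma}

\begin{proof}
Form a digraph on the edges of $J$, with an arc from each edge to its immediate predecessor, if any, at each endpoint. Call its strongly connected components \emph{classes}. Each class is a connected subgraph of $J$, and each closed set is a union of classes. Order the classes so that no arc leads to a later class.

Label the vertices by a uniformly random permutation, and process the classes in order. For a class $Q$, let $\mu$ be the least current label on its vertices. Search $Q$ starting from all of its vertices labeled $\mu$. Give each other vertex of $Q$ the label $\mu$, and add to $J'$ the edge by which it was reached. All of this takes linear time.

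Let $U$ be closed. We claim that after a class $Q\subseteq U$ is processed, each of its vertices is joined in $U\cap J'$ to the original holder of $\mu$. The search edges lie in $U\cap J'$, so it suffices to consider a vertex $u$ of $Q$ that already had label $\mu$. Either $u$ is the original holder, or it received $\mu$ in an earlier class $Q'$. Take edges $e\in Q$ and $e'\in Q'$ at $u$. By the order of the classes, $e'$ precedes $e$ at $u$. So $Q'\subseteq U$, and the claim follows by induction. In particular, the endpoints of every edge of $U$ are joined in $U\cap J'$.

At all times, the label of a vertex is the least original label in a growing set of vertices, and this set does not depend on the permutation. The label therefore changes at most $\sum_{i=2}^b1/i\le\ln b$ times in expectation. Each edge of $J'$ corresponds to one change. By Markov's inequality, $J'$ has at most $2b\ln b$ edges with probability at least $1/2$. We repeat until this happens.
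\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} The linked tree changes only through \texttt{insert}, \texttt{delete} and \texttt{build}. By Lemmas~\ref{lem:graft} and~\ref{lem:del1} it is always valid. The claim follows from Lemma~\ref{lem:overlay} and Fact~\ref{fact:mbs}.

\emph{Part 2.} Consider an epoch that starts with $m$ points. Since $L\le m/2$, we have $|Y|\ge m/2$ and $k\le L$ until the epoch ends. Hence $k^3=O(n_t)$, and each \texttt{overlay} makes $O(n_t)$ calls.

An insertion needs $O(n_t)$ new pair scores. Adding or removing a hub creates at most two new consecutive pairs in each ranking, and adding a point to $Y$ creates at most $k$. So the triple scores also cost $O(n_t)$ calls per update. Lemmas~\ref{lem:graft} and~\ref{lem:del1} now give both worst-case bounds.

It remains to sum the costs of \texttt{delete} and \texttt{build}. During the first $L$ updates of an epoch, only \texttt{delete} changes $F$. So Lemma~\ref{lem:del2} telescopes, and $d\ge1$ such operations make at most $12dm+4m\log_2m$ calls. The first term is $O(n_t)$ per update. We charge the second term to the \texttt{build} on $m$ points that ended the previous epoch. Each \texttt{build} on $m'\ge1$ points is then responsible for $O(m'\log m'+m')$ calls.

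Suppose that an epoch starts with $m$ points and ends, after $\ell\ge L+1$ updates, with a \texttt{build} on $m'\ge1$ points. Then $m<2^\ell$, so $m'\le m+\ell<2^{\ell+1}$. Put $p=\min(\ell,\lceil m'/2\rceil)$. Then $\log_2m'\le2p$, and each of the last $p$ updates of the epoch leaves at least $m'/2$ points. Therefore
\begin{equation}\label{eq:epoch}
m'\log_2m'\ \le\ 4\sum_{t\text{ in the epoch}}n_t .
\end{equation}
Summing over the completed epochs proves the total bound.

\emph{Part 3.} Every scored set is a point, or a union of two sets formed earlier, so the arguments can be represented as stated. The trees $\T|_A$ are obtained together by replaying the links of $\T$ bottom-up with a union--find structure, skipping the links at $x$. Apart from finding the points $\nu(u)$, absorbing $A$ takes $O(|A|\log n_t)$ time, so gathering takes $O(n_t\log^2n_t)$ time. The remaining work, including \texttt{overlay}, takes $O(n_t\log n_t+n_tk+k^4)=O(n_t\log n_t)$ time.

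To find $\nu(u)$ quickly, we maintain a graph $K$ on $Y$ with three properties: it has $O(n_t\log n_t)$ edges, it has one component, and $K\cap E$ connects each target of $Y$. In the variant, $\nu(u)$ is the favorite of $u$ among its $K$-neighbors outside $A$, and points with no such $K$-neighbor are skipped. Some point of $A$ is not skipped, since $K$ has one component. In Case 2 of Lemma~\ref{lem:absorb}, choose $u$ on an edge of $K\cap E$ leaving $C\cap A$. The rest of that proof is unchanged, so parts 1 and 2 still hold. During a gathering each point is scanned $O(\log n_t)$ times, so all searches take $O(n_t\log^2n_t)$ time.

To maintain $K$, place the points of $Y$ in $s=\Theta(|Y|+2)$ slots, where $s$ is a power of two. For each pair $I,I'$ of dyadic intervals of the same length, possibly equal, store a graph on the points in $I\cup I'$. For single slots, it is the edge between their points if these exist and are distinct, and is empty otherwise. For longer intervals, take the union of the graphs stored for the pairs formed by a half of $I$ and a half of $I'$. Order the edges at each point by its decreasing pair scores, and apply the Thinning Lemma. Let $K$ be the graph stored for the full interval paired with itself.

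Two edge sets are closed in each graph $J$ that we thin. One is the set of all edges of $J$. The other, by reliability, is the set of edges of $J\cap E$ that lie in components of $G$ consisting of reliable points. Induction on the interval length gives the three properties of $K$.

A change to one slot affects $s/b$ pairs of intervals of length $b$. For $b\ge2$, each is recomputed from $O(b\log b)$ edges in expected time $O(b\log^2b)$, including sorting. One change therefore takes expected time $O(s\log^3s)$. We rebuild the slots whenever $|Y|$ has doubled or halved, which changes the total by a constant factor. An update changes at most one point of $Y$, unless it ends an epoch. In that case it changes at most $L+1=O(\log(m'+2))$ points, and~\eqref{eq:epoch} pays for them. The expected total time is $O(\sum_{i\le t}n_i\log^3n_i)$.
\end{proof}

\end{document}
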